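\documentclass[3p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\I}{\mathbf{I}}

\begin{document}
\begin{frontmatter}

\title{Finite Sample Limits of Pole Estimation via Geometric Means of Hankel Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ho-Kalman algorithm is known to recover the poles of an $n$-dimensional linear system from $\tau$ samples with Hausdorff error $\mathcal{O}((\|H\|\sigma_n^{-2}\tau^{-1/2})^{1/n})$, up to logarithms, where $H$ is the Hankel matrix and $\sigma_n$ is the smallest Hankel singular value. We determine how far this bound can be improved. Consider the stable minimal systems of known order, with Gaussian input and noise and a bounded effective noise level, whose Hankel singular values are at least $s_1\ge\dots\ge s_n$. Let $g_k$ be the geometric mean of the $k$ smallest $s_j$. Once $\tau$ is large enough to resolve $s_n$, the minimax pole error over this class is $\max_{1\le k\le n}(g_k\sqrt{\tau})^{-1/k}$, up to factors that depend on neither the $s_j$ nor $\tau$. These factors are polynomial in the dimensions and the Hankel horizon when the horizon is at least of order $n^2\log n$. The result holds for a single trajectory and for multiple trajectories, and the unmodified Ho-Kalman algorithm attains it. Thus the rate $\tau^{-1/2n}$ is optimal, the known dependence on the Hankel matrix is not, and each rate $\tau^{-1/2k}$ can occur at intermediate sample sizes. The lower bound comes from finite impulse response systems, and the upper bound from a spectral variation inequality for matrix pencils.
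\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Model-based control usually begins by fitting a linear time-invariant (LTI) model
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k \tag{\textsf{LTI-system}}
\end{equation}
to measured data. Here $x_k\in\mathbb{R}^n$ is a hidden state, $u_k\in\mathbb{R}^p$ and $y_k\in\mathbb{R}^m$ are the recorded input and output, and $w_k,v_k$ are noise.

A standard approach estimates the Markov parameters by least squares and passes their Hankel matrix $H$ to the Ho-Kalman algorithm~\cite{ho}. Its finite sample behavior has been studied for one trajectory~\cite{oymak,sarkar}, for many trajectories~\cite{zhengli}, and for unknown order~\cite{sarkar,zjp}; see~\cite{survey} for a survey. In~\cite{oymak,zjp}, an error $\eps$ in $H$ is shown to cause an error of order at most $\|H\|\sigma_n^{-2}\eps$ in the state matrix, where $\sigma_n$ is the smallest Hankel singular value.

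Sun and Wang~\cite{sunwang} turned to the poles. Using Elsner's inequality~\cite{elsner}, they bounded the Hausdorff distance between the true and estimated poles after $\tau$ samples by
\begin{equation}\label{old}
(\Delta+2\|\overline A\|)^{1-1/n}\Delta^{1/n},\qquad \Delta\approx\frac{\|H\|}{\sigma_n^{2}\sqrt{\tau}}.
\end{equation}
Here $\overline A$ is the noise-free Ho-Kalman state matrix, and noise levels, dimensional factors and logarithms are omitted. A parallel bound for systems without input appears in~\cite{sunhuwang}.

Known lower bounds address other questions. Sun, Li and Mo~\cite{sunlimo} give a Cram\'er--Rao bound for unbiased estimators of real poles. Li, Lu, Mo and Chen~\cite{lilumochen} show that telling a system from a surrogate with other poles can take exponentially many samples in $n$. Sarkar, Rakhlin and Dahleh~\cite{sarkar} bound the cost of detecting the order. In perturbation theory, it is classical that a Jordan block moves its eigenvalues by $\eps^{1/n}$~\cite{moro}, so the exponent in~\eqref{old} is to be expected. The conditioning of Hankel pencils is studied in~\cite{bgl}, and minimax rates for clustered nodes on the unit circle in~\cite{bgy}. To our knowledge, the best pole error that the Hankel singular values can guarantee has not been determined.

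We show that it is governed by the function
\begin{equation}\label{omega}
\omega_\sigma(\eps)\triangleq\max_{1\le k\le n}\left(\frac{\eps}{g_k(\sigma)}\right)^{1/k},
\qquad g_k(\sigma)\triangleq(\sigma_n\sigma_{n-1}\cdots\sigma_{n-k+1})^{1/k}.
\end{equation}
The contributions are the following.
\begin{itemize}
\item \textbf{Upper bound.} For every minimal system with $\spr(A)\le1$, a Hankel error $\eps\le\sigma_n/4$ moves the Ho-Kalman poles by $\mathcal{O}(n^2\omega_\sigma(\eps))$, provided the Hankel horizon is at least of order $n^2\log n$. Shorter horizons cost at most a further factor $2^n$ (Theorem~\ref{upper} and Lemma~\ref{gamma}).
\item \textbf{Matching examples.} Let $\eps\le\sigma_n/(2\sqrt n)$. Every scalar finite impulse response (FIR) system lies within $2\eps$ in $\mathcal{H}_\infty$ norm of a stable system of the same order whose poles are at Hausdorff distance at least $\omega_\sigma(\eps)/3$ from its own (Theorem~\ref{fir}).
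\item \textbf{Minimax error.} Over stable systems with prescribed lower bounds on the Hankel singular values and bounded effective noise, $\omega$ gives the minimax error and the sample complexity in both trajectory settings. This holds above a sample size threshold, and up to factors depending only on the dimensions and the horizon (Theorem~\ref{minimax} and Corollary~\ref{complexity}).
\end{itemize}
For example, suppose that one Hankel singular value is small and the others are of order one. For a small accuracy $\alpha$, the bound~\eqref{old} calls for about $\sigma_n^{-4}\alpha^{-2n}$ samples. The correct order is $\sigma_n^{-2/n}\alpha^{-2n}$.

Section~\ref{sec:setup} describes the model and the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations}: We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. The symbols $\sigma_j(\cdot)$, $\lambda(\cdot)$, $\spr(\cdot)$ and $(\cdot)^\dagger$ stand for the $j$-th largest singular value, the spectrum, the spectral radius and the pseudo-inverse. Stable means $\spr(A)<1$. For a transfer function, $\|\cG\|_\infty=\max_{|z|=1}|\cG(z)|$. Logarithms are natural. A \emph{list} is a vector $s_1\ge\dots\ge s_n>0$, and~\eqref{omega} defines $g_k(s)$ and $\omega_s$ for any list. The function $\omega_s$ is nonincreasing in each $s_j$, and $\omega_s(c\eps)\le c\,\omega_s(\eps)$ for $c\ge1$.

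The proofs are collected in the Appendix.

\section{Problem Setup}
\label{sec:setup}

We work in the model of~\cite{sunwang}, with unknown real matrices $A,B,C,D$.

\begin{assumption}\label{minimal}
The \eqref{sys} is controllable and observable, and its order $n$ is known.
\end{assumption}

\begin{assumption}\label{gaussian}
Trajectories are independent and start from $x_0=\mathbf{0}$. The vectors $u_k\sim\mathcal{N}(\mathbf{0},\sigma_u^2\I)$, $w_k\sim\mathcal{N}(\mathbf{0},\sigma_w^2\I)$ and $v_k\sim\mathcal{N}(\mathbf{0},\sigma_v^2\I)$ are all independent, with $\sigma_u,\sigma_w,\sigma_v>0$.
\end{assumption}

Throughout, $K_1,K_2\ge n$ are fixed and $K=K_1+K_2+1$.

\subsection{Least-squares procedure}

Let $G=[D\ \ CB\ \ CAB\ \cdots\ CA^{K-2}B]$ and $\overline u_t=[u_t^\top\ \cdots\ u_{t-K+1}^\top]^\top$, where all signals vanish at negative times. The estimate $\widehat G$ minimizes $\sum\|y_t-X\overline u_t\|^2$ over $X$. The range of the sum and the sample size $\tau$ depend on the setting.
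\begin{itemize}
\item \textbf{Single-trajectory}~\cite{oymak}: there is one trajectory of length $T$, the sum runs over $K-1\le t\le T-1$, and $\tau=T$.
\item \textbf{Multiple-trajectory}~\cite{zhengli}: there are $N$ trajectories of length $K$, the sum runs over all their samples, and $\tau=NK$.
\end{itemize}
In both cases we put $\eps_\tau\triangleq\sigma_v/(\sigma_u\sqrt\tau)$. The \emph{effective noise level} $\nu$ of a stable system is given by
\begin{equation}\label{nu}
\nu^2\triangleq m\sigma_v^2+\sigma_w^2\sum_{i\ge0}\|CA^i\|_{\rm F}^2+\sigma_u^2\sum_{i\ge K-1}\|CA^iB\|_{\rm F}^2 .
\end{equation}
The three terms account for measurement noise, process noise and truncation. They correspond to the three noise parameters that are assumed bounded in~\cite{oymak,sunwang}.

\subsection{Ho-Kalman algorithm}

Let $H$ be the block matrix with blocks $CA^{i+j-2}B$ for $1\le i\le K_1$ and $1\le j\le K_2+1$. Deleting its last block column gives $H^-$, and deleting its first gives $H^+$. Thus
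\begin{equation}\label{factor}
H^-=OQ,\qquad H^+=OAQ,
\end{equation}
where $O$ stacks $C,CA,\dots,CA^{K_1-1}$ and $Q=[B\ \cdots\ A^{K_2-1}B]$. Both $O$ and $Q$ have rank $n$. By the \emph{Hankel singular values} we mean the list $\sigma=(\sigma_1(H^-),\dots,\sigma_n(H^-))$.

\textbf{Step 1}: Form $\widehat H$ and $\widehat H^\pm$ from $\widehat G$ in the same way.

\textbf{Step 2}: Compute a rank-$n$ truncated singular value decomposition (SVD) $\widehat U\widehat\Sigma\widehat V^\top$ of $\widehat H^-$.

\textbf{Step 3}: Return the eigenvalues of $\widehat A=\widehat\Sigma^{-1/2}\widehat U^\top\widehat H^+\widehat V\widehat\Sigma^{-1/2}$.

\section{Finite Sample Limits for System Poles}
\label{sec:main}

\begin{definition}[Hausdorff distance]
For nonempty finite sets $S,S'\subset\mathbb{C}$, let $\dH(S,S')$ be the least $r$ such that every point of either set is within $r$ of the other set. A matrix argument stands for its spectrum.
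\end{definition}

We first treat deterministic perturbations, from above and from below, and then pass to random data.

\subsection{Upper bound for the Ho-Kalman algorithm}

The role of $\|\overline A\|$ in~\eqref{old} is taken by
\[
\gamma\triangleq\max\{1,\ \|H^+(H^-)^\dagger\|,\ \|(H^-)^\dagger H^+\|\}.
\]
For stable and marginally stable systems this quantity is bounded however ill-conditioned $H^-$ is.

\begin{lemma}\label{gamma}
Under Assumption~\ref{minimal}, if $\spr(A)\le1$ then $\gamma\le\overline\gamma$, where $\overline\gamma\triangleq4$ if $K_1,K_2\ge n\lceil n\log 2n\rceil$ and $\overline\gamma\triangleq2^n$ otherwise.
\end{lemma}

\begin{theorem}\label{upper}
For the \eqref{sys} under Assumption~\ref{minimal}, suppose that $\|\widehat H-H\|\le\eps$ with $0<\eps\le\sigma_n/4$. Then
\begin{equation}\label{main}
\dH(\widehat A,A)\le18\gamma\max_{1\le k\le n}k^2\left(\frac{54\eps}{g_k(\sigma)}\right)^{1/k}\le10^3\gamma n^2\,\omega_\sigma(\eps).
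\end{equation}
In addition, $\dH(\widehat A,A)\le5\gamma(\eps/\sigma_n)^{1/n}$.
\end{theorem}

The last bound is a short consequence of Elsner's inequality. The substance of the theorem is~\eqref{main}, in which the $n$-th root is applied to $\eps/g_n$ in place of $\eps/\sigma_n$. No separation of the poles or diagonalizability is assumed.

\subsection{Systems that attain the bound}

A scalar FIR system of order $n$ has transfer function $\sum_{j=1}^nh_jz^{-j}$, with real $h_j$ and $h_n\ne0$. All its poles are at the origin.

\begin{theorem}\label{fir}
Let $\cG_0$ be any scalar FIR system of order $n$, let $\sigma$ be its Hankel singular values, and let $0<\eps\le\sigma_n/(2\sqrt n)$. Then there is a real, stable, strictly proper $\cG_1$ of McMillan degree $n$ such that $\|\cG_1-\cG_0\|_\infty\le2\eps$ and $\cG_1$ has a pole of modulus at least $\omega_\sigma(\eps)/3$.
\end{theorem}

\begin{remark}
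Given the Markov parameters of $\cG_1$, the Ho-Kalman algorithm returns the poles of $\cG_1$. Also, $\gamma=1$ for an FIR system. Hence~\eqref{main} is attained within a factor $\mathcal{O}(n^2)$ at every scalar FIR system, for every $\eps\le\sigma_n/(4\sqrt n)$.
\end{remark}

FIR systems also come close to any prescribed list of singular values.

\begin{lemma}\label{exist}
For every list $s$ there is a scalar FIR system of order $n$ whose Hankel singular values satisfy
\[
2(8n)^{2(n-j)}s_j\le\sigma_j\le8(8n)^{2(n-j)}s_j,\qquad 1\le j\le n.
\]
For this system, $\omega_\sigma(\eps)\ge\omega_s(\eps)/(8n)$ for all $\eps>0$.
\end{lemma}

\subsection{Single-trajectory and multiple-trajectory settings}

Fix $n,m,p\ge1$, the horizons $K_1,K_2$, and $\sigma_u,\sigma_w,\sigma_v$. For a list $s$, let $\cM(s)$ be the class of stable systems that satisfy Assumption~\ref{minimal} and
\[
\sigma_j(H^-)\ge s_j\quad(1\le j\le n),\qquad \nu^2\le2m\sigma_v^2 .
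\]
An \emph{estimator} is any rule, possibly randomized, that maps the data to a nonempty finite set $\widehat S\subset\mathbb{C}$. It may depend on $s$ and on the noise levels.

\begin{theorem}\label{minimax}
Under Assumption~\ref{gaussian}, the following hold in both settings and for every list $s$.
\begin{enumerate}
\item[(a)] For every sample size $\tau$ and every estimator, there is a system in $\cM(s)$ for which, with probability at least $1/3$,
\[
\dH(\widehat S,A)\ge\frac{1}{192n}\min\{\omega_s(\eps_\tau),\,n^{-1/2}\}.
\]
\item[(b)] Let $0<\delta<1$ and $\kappa=3K^2\sqrt{mp/\delta}$. Suppose that $\tau\ge16K^4p^2/\delta$ and $\kappa\eps_\tau\le s_n/4$. Then for every system in $\cM(s)$, with probability at least $1-\delta$, the Ho-Kalman algorithm satisfies
\[
\dH(\widehat A,A)\le10^3\overline\gamma n^2\kappa\;\omega_s(\eps_\tau).
\]
\end{enumerate}
\end{theorem}

Under the conditions of (b) we have $\omega_s(\eps_\tau)\le1$. The two bounds therefore differ by a factor that depends only on $n,m,p,K,\delta$, and this factor is polynomial when $\overline\gamma=4$. The algorithm uses no knowledge of $s$. Solving for $\tau$ gives the sample complexity.

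\begin{corollary}\label{complexity}
Under Assumption~\ref{gaussian}, let $0<\alpha<1/(192n^{3/2})$ and
\begin{equation}\label{taustar}
\tau_*\triangleq\frac{\sigma_v^2}{\sigma_u^2}\max_{1\le k\le n}\frac{1}{g_k(s)^2\,\alpha^{2k}} .
\end{equation}
If $\tau<(192n)^{-2n}\tau_*$, no estimator has error at most $\alpha$ with probability at least $3/4$ throughout $\cM(s)$. If $\tau\ge\mathcal{C}(1+\tau_*)$, where $\mathcal{C}$ depends only on $n,m,p,K$, the Ho-Kalman algorithm does.
\end{corollary}

\begin{remark}
The two systems used in (a) also satisfy $\sigma_j(H^-)\le9(8n)^{2(n-j)}s_j$. So the results remain true if each singular value is prescribed from both sides, up to this factor. The class $\cM(s)$ puts no bound on $\|B\|$, and the hard realizations are scaled so that little process noise reaches the output.
\end{remark}

\section{Analytical Examples}
\label{sec:examples}

In this section the dimensions, horizons and noise levels are fixed, and $\asymp$ hides factors that depend only on them. For comparison, when $\|\overline A\|\asymp1$ the bound~\eqref{old} calls for about $\sigma_1^2\sigma_n^{-4}\alpha^{-2n}$ samples. At a fixed accuracy $\alpha$, formula~\eqref{taustar} gives $\tau_*\asymp s_n^{-2}$. At finer accuracy the whole list matters.

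\textbf{One weak mode.} Let $s=(1,\dots,1,s_n)$. Then $g_k=s_n^{1/k}$ and the terms in~\eqref{taustar} are log-convex in $k$, so
\[
\tau_*\asymp\max\{s_n^{-2}\alpha^{-2},\ s_n^{-2/n}\alpha^{-2n}\}.
\]
The error decays like $\tau^{-1/2}$ until it reaches $s_n^{1/n}$, and like $\tau^{-1/2n}$ afterwards.

For $n=2$ this can be seen by hand. The system $z^{-1}+bz^{-2}$ with small $b>0$ has $\sigma_1\asymp1$ and $\sigma_2\asymp b^2$. The perturbation of size $t$ in the proof of Theorem~\ref{fir} has denominator $z^2-tz/b^2+t/b$. Its largest root has modulus about $t/b^2$ when $b^3\ll t\ll b^2$, and about $\sqrt{t/b}$ when $0<t\ll b^3$.

\textbf{Geometric decay.} If $s_j=s_1\beta^{j-1}$ with $0<\beta<1$, the terms in~\eqref{taustar} form a geometric progression. Hence
\[
\tau_*\asymp\max\{s_n^{-2}\alpha^{-2},\ (s_1s_n)^{-1}\alpha^{-2n}\}.
\]
For $\alpha\le\sqrt\beta$ this improves on~\eqref{old} by the factor $(s_1/s_n)^3$.

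\textbf{All $n$ rates in one class.} If $s_{n-k+1}=s_n\beta^{-(k-1)(3k-2)/2}$, then $g_k=s_n\beta^{-k(k-1)/2}$. The $k$-th term of~\eqref{taustar} is the largest when $\beta^k\le\alpha\le\beta^{k-1}$. For small $\beta$, the minimax error therefore passes through the rates $\tau^{-1/2},\tau^{-1/4},\dots,\tau^{-1/2n}$ in turn.

\textbf{Distinct real poles.} The sample size discussion in~\cite{sunwang} assumes distinct real poles. This restriction does not improve the exponent. Let all $s_j$ equal $1$, let $\mathsf{T}_n$ be the Chebyshev polynomial, and put
\[
\cG_\pm=2/q_\pm,\qquad q_\pm(z)=2(r/2)^n\left(\mathsf{T}_n(z/r)\pm\tfrac12\right).
\]
The two pole sets are $r$ times two fixed disjoint sets of $n$ distinct real numbers. As $r\to0$, both systems tend to $2z^{-n}$ in $\|\cdot\|_\infty$ and differ by $\mathcal{O}(r^n)$. Take $r=c\tau^{-1/2n}$ with a small constant $c$. For large $\tau$, Lemma~\ref{twopoint} below gives realizations in $\cM(s)$ and a lower bound of order $\tau^{-1/2n}$.

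\section{Conclusion}
\label{sec:conclusion}

For the stable class $\cM(s)$, once the data resolve $s_n$, the minimax pole error is $\omega_s(\eps_\tau)$ up to factors depending only on the dimensions and the horizon. The Ho-Kalman algorithm attains it. The exponent $1/2n$ of~\cite{sunwang} is thus optimal, while the factor $\|H\|/\sigma_n^2$ can be replaced by the geometric means in~\eqref{omega}. We have not determined the best dependence on $n,m,p$ and $K$.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Some lemmas}

We use two standard facts without further comment. A Hankel matrix formed from the Laurent coefficients of $f$ has norm at most $\|f\|_\infty$. The product of the $k$ largest singular values is submultiplicative.

The first lemma is a form of Carleman's inequality between area and conformal modulus~\cite{carleman}.

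\begin{lemma}\label{arealemma}
Let $f$ be a rational function of degree at most $d$, where $d\ge1$, with $f(\infty)=0$. For $t>0$ and $\theta\ge1$,
\[
\area\{|f|>\theta^dt\}\le\theta^{-2}\area\{|f|>t\}.
\]
\end{lemma}

\begin{proof}
Assume $f\not\equiv0$. The function $\mathsf a(t)=\area\{|f|>t\}$ is finite and continuous. For all but finitely many $t$, the set $\{|f|=t\}$ is a finite union of smooth closed curves, of total length $\ell$ say, and the coarea formula gives $-\mathsf a'(t)=\int_{|f|=t}|f'|^{-1}|dz|$. Since $f$ takes each value at most $d$ times, $\int_{|f|=t}|f'|\,|dz|\le2\pi td$. The isoperimetric and Cauchy--Schwarz inequalities yield
\[
4\pi\mathsf a(t)\le\ell^2\le-2\pi td\,\mathsf a'(t).
\]
Hence $t^{2/d}\mathsf a(t)$ is nonincreasing.
\end{proof}

The next lemma is the core of the upper bound. Controlling differences of rational approximants outside small sets is a classical device, used for instance by Gonchar~\cite{gonchar}. Here the differences are grouped in a way that depends on the scale, and this produces the geometric means.

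\begin{lemma}\label{resolvent}
Let $M,W\in\mathbb{C}^{n\times n}$, where $W$ is invertible with singular values $\sigma$. Suppose that $\|W^{-1}M\|\le1/2$ and $\|MW^{-1}\|\le1/2$. If $0<\rho\le1$ and $z_0$ has distance at least $\rho$ from $\lambda(W^{-1}M)$, then
\[
\|(z_0W-M)^{-1}\|\le24\max_{1\le k\le n}\frac{1}{g_k(\sigma)}\left(\frac{3k^2}{\rho}\right)^k .
\]
\end{lemma}

\begin{proof}
Multiplying by unitary matrices on both sides, assume that $W=\diag(\mu_1,\dots,\mu_n)$ with $0<\mu_1\le\dots\le\mu_n$. Then $g_k=(\mu_1\cdots\mu_k)^{1/k}$.

\textbf{Step 1: truncations.} Put $Y=W^{-1}M$, $X=MW^{-1}$ and $F(z)=zW-M$. A subscript $k$ on these matrices denotes the leading $k\times k$ block. As $W$ is diagonal,
\[
F_k=W_k(z\I-Y_k)=(z\I-X_k)W_k .
\]
Let $R_k(z)$ be $F_k(z)^{-1}$ padded with zeros to size $n$, and let $R_0=\mathbf{0}$. We claim that
\begin{equation}\label{diff}
\|R_l(z)-R_k(z)\|\le4/\mu_{k+1}\qquad(0\le k<l\le n,\ |z|\ge1).
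\end{equation}
For such $z$, all the matrices $(z\I-Y_k)^{-1}$ and $(z\I-X_k)^{-1}$ have norm at most $2$. This settles $k=0$. For $k\ge1$, partition $l\times l$ matrices into blocks of sizes $k$ and $l-k$. The block inversion formula reads
\[
F_l^{-1}-\begin{bmatrix}F_k^{-1}&\mathbf{0}\\\mathbf{0}&\mathbf{0}\end{bmatrix}
=\begin{bmatrix}(z\I-Y_k)^{-1}(Y_l)_{12}\\ \I\end{bmatrix}
(F_l^{-1})_{22}
\begin{bmatrix}(X_l)_{21}(z\I-X_k)^{-1}&\I\end{bmatrix}.
\]
The outer factors have norm at most $\sqrt2$. The middle factor is $((z\I-Y_l)^{-1})_{22}\diag(\mu_{k+1},\dots,\mu_l)^{-1}$, which has norm at most $2/\mu_{k+1}$. This proves~\eqref{diff}.

\textbf{Step 2: an area bound.} Fix unit vectors $\xi,\zeta$ and let $f_k=\xi^*R_k\zeta$. Then $f_l-f_k$ is rational of degree at most $k+l$ and vanishes at infinity. For $r>0$ and $0\le k<l\le n$, define
\[
E_{k,l}(r)=\Bigg(\prod_{j=k+1}^l\frac{4j^2}{\mu_j}\Big(\frac jr\Big)^{2j-1}\Bigg)^{1/(l-k)},\qquad
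\Psi_{k,l}(r)=\max_{k<j\le l}E_{k,j}(r),\qquad
c_{k,l}=\sum_{j=k+1}^lj^{-2}.
\]
Note that $E_{k,l}(r)$ is a constant multiple of $r^{-(k+l)}$, which matches the degree bound for $f_l-f_k$. We prove by induction on $l-k$ that
\begin{equation}\label{claim}
\area\{|f_l-f_k|>c_{k,l}\Psi_{k,l}(r)\}\le\pi c_{k,l}r^2\qquad(0<r\le k+1).
\end{equation}
There are three cases. Only the second uses the induction hypothesis, and it cannot occur when $l=k+1$.

\emph{(i) $r=k+1$.} Since $c_{k,l}\ge(k+1)^{-2}$, we have $c_{k,l}\Psi_{k,l}(r)\ge4/\mu_{k+1}$. By~\eqref{diff} the set in~\eqref{claim} lies in the unit disc, whose area is $\pi\le\pi c_{k,l}r^2$.

\emph{(ii) $\Psi_{k,l}(r)=E_{k,j}(r)$ for some $k<j<l$.} Then $\Psi_{k,j}(r)=\Psi_{k,l}(r)$. For $j<i\le l$, the number $E_{k,i}(r)$ is a weighted geometric mean of $E_{k,j}(r)$ and $E_{j,i}(r)$, and it is at most $E_{k,j}(r)$. Hence $E_{j,i}(r)\le E_{k,j}(r)$, and so $\Psi_{j,l}(r)\le\Psi_{k,l}(r)$. Now $c_{k,l}=c_{k,j}+c_{j,l}$. By the triangle inequality, the set in~\eqref{claim} is contained in the union of the corresponding sets for $(k,j)$ and $(j,l)$. The induction hypothesis applies to both, because $r\le k+1\le j+1$. Adding the two areas gives~\eqref{claim}.

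\emph{(iii) Any other $r$.} The values covered by (i) and (ii) form a closed subset of $(0,k+1]$. Let $r'$ be the least of them above $r$. Then $\Psi_{k,l}=E_{k,l}$ on $[r,r')$, and also at $r'$ by continuity. Therefore $\Psi_{k,l}(r)=(r'/r)^{k+l}\Psi_{k,l}(r')$. Lemma~\ref{arealemma}, with $d=k+l$ and $\theta=r'/r$, carries~\eqref{claim} from $r'$ to $r$.

\textbf{Step 3: a pointwise bound.} We have $c_{0,n}<2$ and
\[
E_{0,k}(r)\le4g_k^{-1}k^{k+2}r^{-k}\le4g_k^{-1}(3k/r)^k .
\]
Put $t=8\max_kg_k^{-1}(3k^2/\rho)^k$. Since $(y/k)^k\le e^{y/e}$ for $y>0$,
\[
c_{0,n}\Psi_{0,n}(r)\le t\max_k\Big(\frac{\rho}{kr}\Big)^k\le te^{\rho/(er)} .
\]
For $x\ge1/e$ we may take $r=\rho/(ex)\le1$ in~\eqref{claim}, which gives $\area\{|f_n|>te^x\}\le2\pi\rho^2/(ex)^2$. The function $f_n$ is holomorphic in the disc $|z-z_0|<\rho$, so $\log^+(|f_n|/t)$ is subharmonic there. Averaging over this disc gives
\[
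\log^+\frac{|f_n(z_0)|}{t}\le\int_0^\infty\min\Big\{1,\frac{2}{(ex)^2}\Big\}\,dx=\frac{2\sqrt2}{e}<\log3 .
\]
Thus $|\xi^*F(z_0)^{-1}\zeta|\le3t$ for all unit vectors $\xi,\zeta$.
\end{proof}

The following crude bound on the least-squares error is enough here. The sharper bounds of~\cite{oymak,zhengli} can be used in its place under their hypotheses.

\begin{lemma}\label{ols}
Consider a stable system under Assumption~\ref{gaussian}, in either setting, and let $0<\delta<1$. If $\tau\ge16K^4p^2/\delta$, then with probability at least $1-\delta$,
\[
\|\widehat H-H\|\le\frac{2K^2\nu}{\sigma_u}\sqrt{\frac{p}{\delta\tau}} .
\]
\end{lemma}

\begin{proof}
The residual is
\[
e_t=y_t-G\overline u_t=v_t+\sum_{i\ge0}CA^iw_{t-1-i}+\sum_{i\ge K-1}CA^iBu_{t-1-i},
\]
so $\mathbb{E}\|e_t\|^2\le\nu^2$. We have $\widehat G-G=Z\Lambda^{-1}$, where $Z=\sum e_t\overline u_t^\top$ and $\Lambda=\sum\overline u_t\overline u_t^\top$.

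The matrix $\mathbb{E}\Lambda$ is diagonal. Its diagonal entries equal $\sigma_u^2(T-K+1)$ in the first setting and are at least $\sigma_u^2N$ in the second. In both they are at least $\sigma_u^2\tau/K$. Each entry of $\Lambda-\mathbb{E}\Lambda$ is a sum of at most $\tau$ uncorrelated terms of variance at most $2\sigma_u^4$, so $\mathbb{E}\|\Lambda-\mathbb{E}\Lambda\|_{\rm F}^2\le2K^2p^2\sigma_u^4\tau$. By Markov's inequality, $\|\Lambda^{-1}\|\le2K/(\sigma_u^2\tau)$ except with probability at most $8K^4p^2/\tau\le\delta/2$.

For $0\le j<K$, the input $u_{t-j}$ is independent of the collection of earlier inputs and residuals $e_{t'}$ with $t'\le t$. So the terms of $\sum e_tu_{t-j}^\top$ are centered and uncorrelated, and $\mathbb{E}\|Z\|_{\rm F}^2\le Kp\sigma_u^2\nu^2\tau$. Hence $\|Z\|_{\rm F}\le\sigma_u\nu\sqrt{2Kp\tau/\delta}$ except with probability at most $\delta/2$.

Each block of $G$ occurs at most $K/2$ times in $H$. Therefore $\|\widehat H-H\|\le\sqrt{K/2}\,\|Z\|_{\rm F}\|\Lambda^{-1}\|$, which gives the claim.
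\end{proof}

The last lemma is Le Cam's two-point argument~\cite{tsybakov}.

\begin{lemma}\label{twopoint}
Let $\cG_0,\cG_1$ be real, stable, strictly proper scalar transfer functions of degree $n$. Suppose that $\|\cG_1-\cG_0\|_\infty\le\eps_\tau/2$ and that their pole sets are at Hausdorff distance $\varrho$. Take minimal realizations $(A_i,B_i,C_i)$, padded with zero columns in $B_i$ and zero rows in $C_i$ to have $p$ inputs and $m$ outputs. Consider the systems $(A_i,\theta B_i,C_i/\theta,\mathbf{0})$ under Assumption~\ref{gaussian}. Their process noise terms in~\eqref{nu} tend to zero as $\theta\to\infty$. For all large $\theta$, every estimator has error at least $\varrho/2$ with probability at least $1/3$ under one of the two systems.
\end{lemma}

\begin{proof}
The scaling preserves the transfer functions and divides the contribution of $w$ to the output by $\theta$. The data are jointly Gaussian. As $\theta\to\infty$, their covariance tends to the nonsingular covariance that they would have without process noise, so their law converges in total variation.

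Without process noise, the outputs given the inputs have covariance $\sigma_v^2\I$. At each of the $\tau$ samples, the two conditional means differ in mean square by at most $\sigma_u^2\|\cG_1-\cG_0\|_\infty^2$. The Kullback--Leibler divergence is thus at most $\tau\sigma_u^2\eps_\tau^2/(8\sigma_v^2)=1/8$, and Pinsker's inequality bounds the total variation distance by $1/4$. For large $\theta$ the actual laws $\mathbb{P}_0,\mathbb{P}_1$ are therefore within $1/3$. The events $\mathcal{E}_i=\{\dH(\widehat S,A_i)<\varrho/2\}$ are disjoint, so $\mathbb{P}_0(\mathcal{E}_0)+\mathbb{P}_1(\mathcal{E}_1)\le4/3$. One of the two terms is at most $2/3$.
\end{proof}

\subsection{The proof of Lemma~\ref{gamma}}

We use a polynomial with small norm and prescribed zeros, as in Tur\'an's power sum method~\cite{turan}.

\begin{proof}
By~\eqref{factor}, $\|H^+(H^-)^\dagger\|=\|OAO^\dagger\|=\max_{x\ne0}\|OAx\|/\|Ox\|$. Let $nd\le K_1$, and let $\varphi$ be a polynomial of degree at most $d$ with $\varphi(0)=1$ and $\varphi(1)=0$. List the eigenvalues $\lambda_j$ of $A$ with multiplicity, and write
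\[
\Phi(z)=\prod_{j=1}^n\varphi(\lambda_jz)=1+\sum_{i=1}^{K_1}c_iz^i .
\]
The polynomial $z^d\varphi(\lambda_j/z)$ vanishes at $\lambda_j$, also when $\lambda_j=0$. So the characteristic polynomial of $A$ divides $z^{K_1}\Phi(1/z)$, and $CA^{K_1}x=-\sum_ic_iCA^{K_1-i}x$. By Cauchy--Schwarz, Parseval and $|\lambda_j|\le1$,
\[
\|OAx\|^2\le\|Ox\|^2+\|CA^{K_1}x\|^2\le\Big(1+\sum_i|c_i|^2\Big)\|Ox\|^2\le\|\varphi\|_\infty^{2n}\|Ox\|^2 .
\]
The choice $\varphi(z)=1-z$ gives the bound $2^n$. For $d=\lceil n\log2n\rceil$, take $\beta=1-1/n$ and $\varphi(z)=(1-z)(1-\beta^dz^d)/(1-\beta z)$. Then
\[
\|\varphi\|_\infty^n\le\Big(\frac{2(1+\beta^d)}{1+\beta}\Big)^n\le\Big(\frac{1+1/(2n)}{1-1/(2n)}\Big)^n\le2\sqrt e<4 .
\]
The same argument for $(A^\top,B^\top,K_2)$ bounds $\|(H^-)^\dagger H^+\|$.
\end{proof}

\subsection{The proof of Theorem~\ref{upper}}

\begin{proof}
Let $H^-=U\Sigma V^\top$ be a compact SVD, and put $M=U^\top H^+V$. By~\eqref{factor}, $H^+=UMV^\top$, the matrix $\Sigma^{-1}M$ is similar to $A$, and $\|\Sigma^{-1}M\|,\|M\Sigma^{-1}\|\le\gamma$.

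Weyl's inequality gives $\sigma_n(\widehat\Sigma)\ge3\eps$. Hence
\[
\|(\I-UU^\top)\widehat U\|=\|(\I-UU^\top)(\widehat H^--H^-)\widehat V\widehat\Sigma^{-1}\|\le1/3,
\]
and the same holds for $V$ and $\widehat V$. So $P_1=\widehat U^\top U$ and $P_2=V^\top\widehat V$ have inverses of norm at most $\sqrt{9/8}$. Define
\[
\Sigma'=P_1^{-1}\widehat U^\top\widehat H^-\widehat VP_2^{-1},\qquad M'=P_1^{-1}\widehat U^\top\widehat H^+\widehat VP_2^{-1}.
\]
Then $(\Sigma')^{-1}M'$ is similar to $\widehat A$, and
\[
\|\Sigma'-\Sigma\|\le\eta,\qquad\|M'-M\|\le\eta,\qquad\eta\triangleq9\eps/8\le\sigma_n/2 .
\]
It follows that $\sigma_j(\Sigma')\ge\sigma_j/2$, and that $(\Sigma')^{-1}\Sigma$ and $\Sigma(\Sigma')^{-1}$ have norm at most $2$. Thus $(\Sigma')^{-1}M'$ and $M'(\Sigma')^{-1}$ have norm at most $2\gamma+1\le3\gamma$.

Lemma~\ref{resolvent} therefore applies to both pencils $z\Sigma-M/(6\gamma)$ and $z\Sigma'-M'/(6\gamma)$. Their eigenvalues lie in the disc $|z|\le1/2$, where the pencils differ by at most $\eta$. Suppose that $z_0$ is an eigenvalue of one pencil at distance $\rho>0$ from the spectrum of the other. Then $\rho\le1$, and the inverse of the other pencil at $z_0$ has norm at least $1/\eta$. So for some $k$,
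\[
\frac1\eta\le\frac{48}{g_k(\sigma)}\Big(\frac{3k^2}{\rho}\Big)^k,
\qquad\text{that is,}\qquad
\rho\le3k^2\Big(\frac{54\eps}{g_k(\sigma)}\Big)^{1/k}.
\]
Multiplying by $6\gamma$ gives the first inequality in~\eqref{main}. The second holds because $18\cdot54<10^3$.

For the last claim, Elsner's inequality~\cite{elsner} states that $\dH(X,X')\le(\|X\|+\|X'\|)^{1-1/n}\|X-X'\|^{1/n}$ for $n\times n$ matrices. Take $X=\Sigma^{-1}M$ and $X'=(\Sigma')^{-1}M'$. Then $\|X\|+\|X'\|\le4\gamma$, and $X'-X=(\Sigma')^{-1}[(M'-M)-(\Sigma'-\Sigma)X]$ has norm at most $4\gamma\eta/\sigma_n$. Hence $\dH(\widehat A,A)\le4\gamma(\eta/\sigma_n)^{1/n}\le5\gamma(\eps/\sigma_n)^{1/n}$.
\end{proof}

\subsection{The proof of Theorem~\ref{fir}}

The perturbation is built from a B\'ezout identity, as in the Youla parametrization.

\begin{proof}
Write $\cG_0=P(z)/z^n$, where $\deg P<n$ and $P(0)=h_n\ne0$. There are real polynomials $\phi,\psi$ of degree less than $n$ with $P\phi-z^n\psi=1$. Put
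\[
f(z)=\phi(z)/z^n=\sum_{j=1}^nf_jz^{-j}.
\]
Let $\Gamma=[h_{i+j-1}]$ and $\Gamma_f=[f_{i+j-1}]$ be $n\times n$ Hankel matrices, where coefficients of index above $n$ are zero. The matrix $H^-$ is $\Gamma$ padded with zeros. Reversing the rows of $\Gamma$ and $\Gamma_f$ gives the matrices of multiplication by $P$ and by $\phi$ modulo $z^n$, which are inverse to each other. So $\Gamma_f$ has singular values $1/\sigma_n\ge\dots\ge1/\sigma_1$.

\textbf{Step 1: a family of nearby systems.} The first column of $\Gamma_f$ shows that $\sum f_j^2\le\sigma_n^{-2}$. Hence $|\eps f(z)|\le1/2$ for $|z|\ge1$. For real $t$ with $|t|\le\eps$, let
\[
\cG^{(t)}=\frac{P+t\psi}{z^n+t\phi}.
\]
Since $\phi(P+t\psi)-\psi(z^n+t\phi)=1$, this strictly proper function has degree exactly $n$. Its denominator is $z^n(1+tf)$, so it is stable. Moreover,
\[
\cG^{(t)}-\cG_0=\frac{-t}{z^{2n}(1+tf)},\qquad\text{so}\qquad\|\cG^{(t)}-\cG_0\|_\infty\le2\eps .
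\]

\textbf{Step 2: growth of $f$.} Let $0<r\le1$ and $J=\diag(1,r,\dots,r^{n-1})$. Then $\Gamma_f=rJ\widetilde\Gamma J$, where $\widetilde\Gamma$ is the Hankel matrix of $z\mapsto f(rz)$. Comparing the products of the $k$ largest singular values gives
\[
g_k(\sigma)^{-k}\le r^{k^2}\Big(\max_{|z|=r}|f(z)|\Big)^k .
\]
Take $r=\omega_\sigma(\eps)$, which is less than $1$, and an index $k$ with $r^k=\eps/g_k(\sigma)$. We obtain
\begin{equation}\label{growth}
\max_{|z|=r}|\eps f(z)|\ge1 .
\end{equation}

\textbf{Step 3: a real parameter moves a pole.} Suppose that for every $t\in[-\eps,\eps]$, all poles of $\cG^{(t)}$ have modulus less than $r/3$. Then $\eps f$ takes no real value $x$ with $|x|\ge1$ on $|z|>r/3$, since otherwise $t=-\eps/x$ would produce a pole there. So the polynomial $\zeta\mapsto\eps f(r/(3\zeta))$ vanishes at $0$ and maps the unit disc into $\mathbb{C}\setminus((-\infty,-1]\cup[1,\infty))$.

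The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ is conformal from the unit disc onto this domain and fixes $0$. By the Schwarz lemma, our polynomial has modulus at most $(2/3)/(1-1/9)=3/4$ on $|\zeta|=1/3$. This contradicts~\eqref{growth}. Hence some $\cG^{(t)}$ has a pole of modulus at least $r/3$, and we take it as $\cG_1$.
\end{proof}

\subsection{The proof of Lemma~\ref{exist}}

We use a theorem of Rietsch~\cite[Proposition~1.2]{rietsch}. Consider the totally nonnegative $n\times n$ lower triangular Toeplitz matrices with unit diagonal. The map that sends such a matrix to its lower left corner minors of sizes $1,\dots,n-1$ is a homeomorphism onto $[0,\infty)^{n-1}$. Only surjectivity is needed.

\begin{proof}
Put $d_j=4(8n)^{2(n-j)}s_j$ and $g=(d_1\cdots d_n)^{1/n}$. Choose a matrix as above whose corner minor of size $k$ is $d_1\cdots d_k/g^k$ for each $k<n$. For $k=n$ this equality is automatic. Multiply the matrix by $g$ and reverse its rows. The result is the Hankel matrix $\Gamma=[h_{i+j-1}]$ of a real FIR system of order $n$, and its leading minors are $\pm d_1\cdots d_k$.

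Define a linear functional on polynomials by $\mathcal{L}(z^i)=h_{i+1}$, which is zero for $i\ge n$. As the leading minors are nonzero, there are real monic polynomials $q_0,\dots,q_{n-1}$ with $\deg q_j=j$ such that $\mathcal{L}(q_iq_j)=0$ for $i\ne j$ and $|\mathcal{L}(q_{j-1}^2)|=d_j$. If $L$ is the unit lower triangular matrix whose rows are their coefficients, then
\begin{equation}\label{ldl}
L\Gamma L^\top=\diag(\pm d_1,\dots,\pm d_n).
\end{equation}
We show that $L$ is close to $\I$.

The polynomial $q_n=z^n$ is orthogonal to every polynomial. So the three-term recurrence
\[
q_j=(z-b_j)q_{j-1}-c_jq_{j-2}
\]
holds for all $1\le j\le n$. Here the $b_j$ are real, $c_1=0$, and $|c_j|=d_j/d_{j-1}\le(8n)^{-2}$ for $j\ge2$. The tridiagonal matrix of this recurrence has characteristic polynomial $z^n$, so its square has trace zero. This says that $\sum b_j^2+2\sum c_j=0$. By Cauchy--Schwarz,
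\[
\sum_j|b_j|+\sum_j|c_j|\le\frac{\sqrt2}{8}+\frac1{64}<\frac15 .
\]
By induction on $j$, the coefficients of $z^jq_j(1/z)$ are bounded in modulus by those of $\Pi_j(z)=\prod_{i\le j}(1+|b_i|z+|c_i|z^2)$, and hence by those of $\Pi_n$. Each entry on the $i$-th subdiagonal of $L$ is thus at most the coefficient of $z^i$ in $\Pi_n$ in modulus. Summing over subdiagonals gives
\[
\|L-\I\|\le\Pi_n(1)-1\le e^{1/5}-1<1/4 .
\]
The $d_j$ decrease, so~\eqref{ldl} yields $d_j/2\le\sigma_j(\Gamma)\le2d_j$. This is the first claim. It implies $g_k(\sigma)\le8(8n)^{k-1}g_k(s)\le(8n)^kg_k(s)$, which gives the second.
\end{proof}

\subsection{The proof of Theorem~\ref{minimax}}

\begin{proof}
(a) Put $\eps'=\min\{\eps_\tau,s_n/\sqrt n\}$. Let $\cG_0$ be the system of Lemma~\ref{exist}, whose Hankel singular values satisfy $\sigma_j\ge2s_j$. Theorem~\ref{fir} with $\eps=\eps'/4$ gives $\cG_1$ with $\|\cG_1-\cG_0\|_\infty\le\eps'/2$. The Hausdorff distance between their pole sets is
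\[
\varrho\ge\frac{\omega_\sigma(\eps'/4)}{3}\ge\frac{\omega_s(\eps')}{96n}\ge\frac{\min\{\omega_s(\eps_\tau),n^{-1/2}\}}{96n}.
\]
Take the realizations of Lemma~\ref{twopoint}. We check that both lie in $\cM(s)$ for large $\theta$. Their matrices $H^-$ differ by at most $\eps'/2\le s_n/2$, so both satisfy $s_j\le\sigma_j(H^-)\le9(8n)^{2(n-j)}s_j$. Since $K-1\ge n$, the truncation term in~\eqref{nu} is zero for $\cG_0$ and at most $\sigma_u^2\eps_\tau^2/4\le\sigma_v^2/4$ for $\cG_1$. The process noise terms tend to zero, so $\nu^2\le2m\sigma_v^2$ for large $\theta$. Lemma~\ref{twopoint} now gives the claim.

(b) On $\cM(s)$ we have $\nu\le\sqrt{2m}\,\sigma_v$. By Lemma~\ref{ols}, $\|\widehat H-H\|\le\kappa\eps_\tau\le\sigma_n/4$ with probability at least $1-\delta$. Apply Theorem~\ref{upper} and Lemma~\ref{gamma}, and use $\omega_\sigma(\kappa\eps_\tau)\le\kappa\,\omega_s(\eps_\tau)$.
\end{proof}

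\subsection{The proof of Corollary~\ref{complexity}}

\begin{proof}
If $\tau<(192n)^{-2n}\tau_*$, then $\eps_\tau>(192n)^ng_k(s)\alpha^k$ for some $k$, so $\omega_s(\eps_\tau)>192n\alpha$. Also $n^{-1/2}>192n\alpha$. By Theorem~\ref{minimax}(a), the error exceeds $\alpha$ with probability at least $1/3$ for some system in $\cM(s)$.

If $\tau\ge\mathcal{C}(1+\tau_*)$ with $\mathcal{C}\ge1$, then $\eps_\tau\le\mathcal{C}^{-1/2}g_k(s)\alpha^k$ for all $k$. Hence $\eps_\tau\le\mathcal{C}^{-1/2}s_n$ and $\omega_s(\eps_\tau)\le\mathcal{C}^{-1/(2n)}\alpha$. When $\mathcal{C}$ is large enough in terms of $n,m,p,K$, Theorem~\ref{minimax}(b) applies with $\delta=1/4$ and gives an error of at most $\alpha$.
\end{proof}

\end{document}
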